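# On the cost of the scaling matrix in damped affine scaling Newton methods without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Li asked whether a modified scaling matrix can preserve the fast local convergence of their trust region and affine scaling method when strict complementarity fails. Lower bounds are established for modifications that keep the form of the step: a nonnegative diagonal scaling, one Newton system, and damping for feasibility, with no projection or reflection.

If a deterministic method chooses its scaling before seeing the current Hessian, Q-superlinear convergence fails for some strongly convex, twice continuously differentiable function of two variables. For scalings that use the Hessian, we consider one-step error estimates of order $1+\sigma$, $0<\sigma\le1$, valid at all strictly feasible points near a solution with $d$ weakly active constraints. For fixed $\sigma$, computing a scaling that gives such an estimate, with constants of polynomial length, is as hard as linear programming, even for cubic objectives. Without any complexity assumption, a scaling computed from the Hessian in $T$ piecewise rational stages of size $K$ must satisfy $\sigma d=O(T^2\log K+\log d)$ in the worst case. For fixed $T$ this is sharp. Under linear independence, strong second order sufficiency and a Lipschitz Hessian, the best order attainable with polynomial size in dimension $d+1$ is $1+\Theta(\log d/d)$.

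**Key words.** affine scaling – interior point method – strict complementarity – Newton step – lower bound

## 1. Introduction

An affine scaling Newton method handles inequality constraints through a diagonal matrix. Near a solution, its step requires only linear algebra and a ratio test, whereas sequential quadratic programming (SQP) solves an inequality constrained subproblem. Under strict complementarity and the usual regularity assumptions, both approaches converge quadratically. We study whether the saving survives without strict complementarity for the problem

$$\min_{x\in\Re^n} f(x)\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

where $A^T=[a_1,\dots,a_m]$. The feasible region is denoted by $\mathcal F$.

Coleman and Li [4] analyze a trust region and affine scaling method (TRAM) for (1), extending their method for bounds [3]. Their local analysis assumes strict complementarity. At the end of [4, §4] they ask whether a change of the scaling matrix can remove this assumption, as was done for bounds by Heinkenschloss, Ulbrich and Ulbrich [8].

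The method of [8] makes two changes: it modifies the scaling, and it projects the Newton step instead of damping it. Kanzow and Klug [9] use smoother scalings and also project. For (1), Zhu [17] reports superlinear and quadratic convergence with a scaling built from an identification function; we have not examined that algorithm in detail and make no claim about it. The negative results known to us concern prescribed scalings. They include the example in [8] for the Coleman–Li scaling and the linear rate bound of Monteiro and Wright [11] for primal-dual methods. These leave open what can be gained from old Hessians, better multiplier estimates, or extra linear solves with the current Hessian.

This paper bounds that gain for nonnegative diagonal scalings and damped steps. Let $d$ be the number of active constraints with zero multiplier.

1. A deterministic method that fixes its scaling before seeing the current Hessian cannot be Q-superlinearly convergent on all strongly convex $C^2$ problems, whatever its memory and computing power (Theorem 1). This is the smoothness assumed in [4].
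2. On certain cubic problems, every step that reduces the error to a fixed power $1+\sigma>1$ contains the answer to an arbitrary linear feasibility problem. Computing the scaling is therefore P-hard if the constants in the estimate have polynomial length, even when the minimizer is known (Theorems 2 and 3).
3. If the scaling is obtained from the Hessian in $T$ piecewise rational stages of size $K$, a one-step estimate of order $1+\sigma$ on these problems forces $\sigma d\le20(T^2\log_2K+\log_2(d+1))$ (Theorem 4). A quadratic estimate thus needs exponential size if $T$ is fixed, and $\Omega(\sqrt{d/\log d})$ stages if the size is polynomial.
4. Conversely, under the regularity assumptions of §2, order $1+1/L$ is obtained from a subproblem with at most $d/L$ inequalities (Theorem 5). This matches the third bound for fixed $T$, up to constant factors.

The first result concerns the whole sequence of iterates. The second and third concern one-step estimates valid throughout a neighborhood, the usual form of a local theorem for Newton's method. They do not bound the asymptotic rate of a particular sequence on a smooth problem.

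The steps and scaling rules are defined in §2. Lower bounds are proved in §3 and §4, and the matching scaling is analyzed in §5. Remaining questions are collected in §6.

## 2. Damped Newton steps and scaling rules

Norms are Euclidean unless marked otherwise, $\mathbf 1$ is a vector of ones, and vector inequalities are componentwise. Let $s\stackrel{\rm def}{=}Ax-b$ and $D\stackrel{\rm def}{=}\operatorname{diag}(s)$. At a strictly feasible $x$, TRAM with exact Hessians uses the subproblem

$$\min_p\ \nabla f^Tp+\tfrac12p^T(\nabla^2f+A^TS^{-1}CA)p\quad\text{subject to}\quad\|(p;S^{-1/2}Ap)\|\le\Delta .$$

Near a solution, $S=D$ and $C=\operatorname{diag}(|\lambda(x)|)$, where

$$\lambda(x)\stackrel{\rm def}{=}(AA^T+D)^{-1}A\nabla f(x). \tag{2}$$

For any positive diagonal $S$ and nonnegative diagonal $C$, a solution of the subproblem satisfies

$$(\nabla^2f(x)+A^TWA+\nu I)\,p=-\nabla f(x),\qquad W=\operatorname{diag}(w),\quad w\ge0,\quad\nu\ge0, \tag{3}$$

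with $W=S^{-1}(C+\nu I)$. The step is then damped:

$$x_+=x+\alpha p\in\mathcal F,\qquad0<\alpha\le1. \tag{4}$$

We call $(w,\nu)$ the *weights*, and any $x_+$ satisfying (3) and (4) a *damped Newton point*. In [4], $\alpha=\theta\min\{1,\beta\}$, where $\theta<1$ and $\beta$ is the largest feasible stepsize. Our lower bounds allow every $\alpha$ in (4).

The following assumptions on a solution $x_*$ are used.

**(AS.1)** $f$ is twice continuously differentiable near $x_*$. The Kuhn–Tucker conditions hold at $x_*$ with multiplier $\lambda_*$, and the active normals are linearly independent. Moreover, $\nabla^2f(x_*)$ is positive definite on $\{p:a_i^Tp=0,\ i\in\mathcal P\}$, where $\mathcal P\stackrel{\rm def}{=}\{i:(\lambda_*)_i>0\}$.

**(AS.2)** $\nabla^2f$ is Lipschitz continuous near $x_*$.

The active constraints outside $\mathcal P$ are called *weakly active*. They form the set $\mathcal J$, and $d=|\mathcal J|$.

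A *scaling rule* assigns weights to strictly feasible points. Let $0<\sigma\le1$. A rule has *order* $1+\sigma$ on a problem if there is $\chi\ge1$ with the following property. At every strictly feasible $x$ with $\|x-x_*\|\le1/\chi$, the matrix in (3) is nonsingular and some damped Newton point satisfies

$$\|x_+-x_*\|\le\chi\|x-x_*\|^{1+\sigma}. \tag{5}$$

Next we measure how a rule depends on the Hessian. A map, defined on a subset of a real vector space, is *piecewise rational of size $K$* if two conditions hold:

- there are real test polynomials whose degrees sum to at most $K$;
- on each part of the domain where the tests have fixed signs, the components of the map are polynomials of degree at most $K$, divided by a common nonvanishing polynomial of degree at most $K$.

A rule has *$T$ stages of size $K$* if, for each fixed value of $(A,b,x,f(x),\nabla f(x))$, the map $\nabla^2f(x)\mapsto(w,\nu)$ is a composition of $T$ such maps.

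Dependence on first order data is unrestricted, so the scalings in [3,4,8,9] cost nothing in this model when the trust region is inactive. By Cramer's rule, one stage of polynomial size can solve polynomially many linear systems of polynomial dimension. Such a stage can also sort its inputs, take absolute values, or perform ratio tests, and it can pass its inputs on.

The sign condition in (3) comes from the convexification $C=\operatorname{diag}(|\lambda|)$ in [4], and it is essential below. Let $p$ and $\mu$ be the Newton step and multipliers obtained by treating the active constraints as equations. Then $p$ satisfies the equation in (3) with $w_i=\mu_i/s_i$ on these constraints and all other weights zero. For $i\in\mathcal J$, however, this weight can be negative.

## 3. Scalings chosen without the current Hessian

For $C^2$ functions the natural target is Q-superlinear convergence. The local TRAM step achieves it when $d=0$; see Theorem 5(b). We show that one weakly active constraint puts it out of reach.

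**Theorem 1.** *Consider a deterministic algorithm for $\min\{f(t,s):s\ge0\}$ that evaluates $f$, $\nabla f$ and $\nabla^2f$ only at a sequence of strictly feasible points $x_0,x_1,\dots$ in $\Re^2$. Assume that it selects weights $(w_k,\nu_k)$ before receiving $\nabla^2f(x_k)$. Then there is a $C^2$ function $f$ with $\|\nabla^2f-I\|\le\frac12$ everywhere, and with $\nabla f(x_*)=0$ at a point $x_*$ of the line $s=0$, for which at least one of the following fails:*

*(a) $\{x_k\}$ converges Q-superlinearly to $x_*$;*

*(b) for all large $k$, $x_{k+1}$ is a damped Newton point from $x_k$ with weights $(w_k,\nu_k)$.*

*Proof.* Let $\mathcal C$ be the class of functions described, and assume that (a) and (b) hold throughout $\mathcal C$. Fix a smooth function $\varphi$ equal to one for $\|x\|\le\frac14$ and to zero for $\|x\|\ge\frac12$.

We construct functions $f_j\in\mathcal C$, each equal to $\frac12\|x-a\|^2$ plus a constant near its minimizer $a$. A parameter $\kappa\in(0,1]$ is updated along the way. Start with $f_0=\frac12\|x\|^2$ and a value $\kappa_0$ specified below.

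Run the algorithm on $f_{j-1}$, with minimizer $a$. Write $x_k=(t_k,s_k)$ and set

$$R=\|x_{k-1}-a\|,\qquad h=s_k/\kappa,\qquad a'=(t_k-h,0).$$

By (a), $R=\min_{i<k}\|x_i-a\|$ for large $k$. Also $R\to0$, and both $h$ and $\|a'-a\|$ are $o(R)$. Add to $f_{j-1}$ the function

$$\varphi\big((x-a)/R\big)\,(a-a')^T(x-a). \tag{6}$$

Its $C^2$ norm tends to zero as $k\to\infty$. It vanishes near $x_0,\dots,x_{k-1}$, so the algorithm still generates $x_k$. For large $k$, the sum equals $\frac12\|x-a'\|^2$ plus a constant on the ball of radius $2h$ about $a'$. Its gradient at $x_k$ is $x_k-a'=(h,\kappa h)$. Let $\omega=w_k+\nu_k$ be computed from the weights now selected, and let $x_+=(t_+,s_+)$ denote any damped Newton point.

If $\omega>\frac12$, let $f_j$ be this sum. The second row of (3) gives $(1+\omega)(s_+-\kappa h)=-\alpha\kappa h$. Hence $s_+\ge\kappa h/3$. Put $c_j=\kappa/3$ and leave $\kappa$ unchanged.

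If $\omega\le\frac12$, obtain $f_j$ by adding also

$$-4\kappa\,\varphi\big((x-x_k)/h\big)(t-t_k)(s-s_k). \tag{7}$$

For $h\le1$, the $C^2$ norm of (7) is at most $\chi_0\kappa$, with $\chi_0\ge1$ an absolute constant. This function vanishes near $a'$ and near $x_0,\dots,x_{k-1}$. Its value and gradient vanish at $x_k$, so the weights do not change. The second row of (3) now gives

$$4\kappa(t_k-t_+)=(1+\omega)(\kappa h-s_+)-\alpha\kappa h\le\tfrac32\kappa h.$$

Hence $t_+-(t_k-h)\ge5h/8$. Put $c_j=5/8$ and halve $\kappa$.

Denote the values of $k,h,a'$ used for $f_j$ by $k_j,h_j,a'_j$. In both cases

$$\|x_+-a'_j\|\ge c_jh_j,\qquad\|x_{k_j}-a'_j\|\le\sqrt2\,h_j. \tag{8}$$

Take $\kappa_0=1/(8\chi_0)$. Choose $k_j>k_{j-1}$ so large that (6) has $C^2$ norm at most $2^{-j-2}$ and $\|a'-a\|\le2^{-j}c_ih_i$ for all $1\le i<j$. The norms of all perturbations then sum to at most $\frac12$. Thus every $f_j$ lies in $\mathcal C$, and so does the limit $f$. Its minimizer $x_*=\lim a'_j$ satisfies $\|x_*-a'_j\|\le c_jh_j/2$.

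The functions $f$ and $f_j$ agree to second order at $x_0,\dots,x_{k_j}$. By (b) and (8), the run on $f$ satisfies

$$\|x_{k_j+1}-x_*\|\ge\tfrac14c_j\|x_{k_j}-x_*\|$$

for large $j$. Either $c_j=5/8$ infinitely often, or $\kappa$ is eventually constant. In both cases $\limsup c_j>0$, which contradicts (a). □

In the local regime of [4, Theorem 6], every step is accepted and $\nu_k=0$. Theorem 1 applies to this regime for any scaling built from slacks, gradients, earlier Hessians and earlier multiplier estimates.

## 4. Scalings that use the current Hessian

We now allow the weights to depend on the Hessian. The test problems contain a chain of blocks whose slacks have different magnitudes. The error of the quadratic model acts on the smallest block. Unless the step solves a system of linear inequalities there, the sign condition in (3) passes a larger error to the next block.

Let $G$ be a symmetric $N\times N$ matrix with $G\succeq I$. Let $L\ge1$ and $d\ge L(N+1)-1$. The variables are $x=(\xi;s)\in\Re^{d+1}$ and the constraints are $s\ge0$. The vector $s$ consists of blocks $z_1,\dots,z_L\in\Re^N$, scalars $\zeta_2,\dots,\zeta_L$, and a possibly empty vector $\pi$. Define $Q$ and $f_G$ by

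$$\tfrac12s^TQs=\tfrac12\sum_{c=1}^Lz_c^TGz_c+\sum_{c=2}^L\Big(5N\zeta_c^2-\zeta_c\mathbf 1^T(z_{c-1}+z_c)\Big)+\tfrac12\|\pi\|^2,$$

$$f_G(x)\stackrel{\rm def}{=}\tfrac12\xi^2+\tfrac12s^TQs+\xi^2\,\mathbf 1^Tz_L. \tag{9}$$

Since $|\zeta\mathbf 1^Tz|\le2N\zeta^2+\|z\|^2/8$, we have $Q\succeq\frac12I$ and $f_G\ge\frac14\|x\|^2$ on $\mathcal F$. Thus the feasible level sets are compact and $x_*=0$ is the unique global minimizer. Both (AS.1) and (AS.2) hold, and all $d$ constraints are weakly active.

For $0<\tau\le1/(2d)$, put $r=\tau^{L+1}$ and $h_c=r\tau^c$, so that $h_{L+1}=r^2$. Define the strictly feasible point $x(\tau)$ by

$$\xi=r,\qquad z_c=h_c\mathbf 1,\qquad\zeta_c=h_c,\qquad\pi=r^2\mathbf 1.$$

It satisfies $\|x(\tau)\|\le2r$. Components of $x_+$ carry the superscript $+$.

**Theorem 2.** *Let $0<\epsilon\le1/(50N(\|G\|_\infty+2))$. Assume that $x_+$ is a damped Newton point for $f_G$ from $x(\tau)$, with arbitrary weights, and that $\|x_+\|\le\epsilon r\tau$. Then*

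*(a) $1-\alpha\le2\|x_+\|/r$;*

*(b) at least one block satisfies $z_c^+\ge0$ and $Gz_c^+>0$.*

*Proof.* Let $\delta=1-\alpha$, define $e$ by $e^Ts=\mathbf 1^Tz_L$, and put $\gamma=1+2e^Ts\ge1$. Multiplying the first row of (3) by $\alpha$ gives

$$\gamma(\xi^+-\delta r)+2r\,e^T(s^+-s)=\nu(r-\xi^+)\ge0.$$

Hence $\delta r\le\xi^++2r\,e^Ts^+\le(1+2r\sqrt N)\|x_+\|\le2\|x_+\|$. This proves (a), and shows that $\delta\le2\epsilon\tau$.

The other rows of (3) give

$$Qs^+-\delta Qs-(2-\alpha-2\xi^+/r)\,r^2e=(W+\nu I)(s-s^+).$$

Here $2-\alpha-2\xi^+/r\ge\frac12$. Since the weights are nonnegative,

$$s_i^+<s_i\quad\Longrightarrow\quad(Qs^+)_i\ge\delta(Qs)_i+\tfrac12r^2e_i. \tag{10}$$

Assume that (b) is false. Put $b_L=\frac12r^2$, and $b_c=\zeta_{c+1}^+$ for $c<L$. We prove, for $c=L,\dots,1$, that

$$b_c\ge\frac{h_{c+1}}{20N}\qquad\text{and}\qquad\|z_c^+\|_\infty\ge h_c. \tag{11}$$

The first inequality holds for $c=L$.

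Suppose that it holds for some $c$. With the convention $\zeta_1=\zeta_{L+1}=0$, the part of $Qs$ belonging to $z_c$ is $Gz_c-(\zeta_c+\zeta_{c+1})\mathbf 1$. At $x(\tau)$ its entries are at least $-(\|G\|_\infty+2)h_c$. If $z_c^+<h_c\mathbf 1$, then (10) applies to the whole block. Using $\zeta_c^+\ge0$, we obtain

$$Gz_c^+\ge\big(b_c-2\epsilon(\|G\|_\infty+2)h_{c+1}\big)\mathbf 1\ge\Big(\frac1{20N}-\frac1{25N}\Big)h_{c+1}\mathbf 1>0.$$

Since $z_c^+\ge0$ by feasibility, (b) would hold. This proves the second inequality in (11).

Now let $c\ge2$. The entry of $Qs$ belonging to $\zeta_c$ is $10N\zeta_c-\mathbf 1^T(z_{c-1}+z_c)$, which is at least $-Nh_{c-1}$ at $x(\tau)$. Either $\zeta_c^+\ge h_c$, or (10) gives

$$10N\zeta_c^+\ge\mathbf 1^T(z_{c-1}^++z_c^+)-2\epsilon Nh_c\ge\tfrac12h_c.$$

In both cases the first inequality in (11) holds for $c-1$.

For $c=1$, (11) gives $\|x_+\|\ge r\tau$, contrary to the hypothesis. □

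The connection between linear programming and the system $z\ge0$, $Gz>0$ with $G$ positive semidefinite is known; see Khachiyan and Kalantari [10] and Vladu [15]. Lemma 1 gives the positive definite version needed here and removes the dependence on the stepsize. For a matrix $B$ with $N$ rows, let

$$\operatorname{val}(B)\stackrel{\rm def}{=}\max_{\|v\|=1}\min_i(Bv)_i.$$

This number is positive if $Bv>0$ is solvable. It is negative if $Bv\ge0$ implies $v=0$.

**Lemma 1.** *Let $L=\lfloor1/\sigma\rfloor$, $|\operatorname{val}(B)|\ge1$ and $G=I+BB^T$. Let $\epsilon$ be as in Theorem 2, and assume that $32\chi\tau^{\sigma(L+1)-1}\le\epsilon$. Assume further that $p$ solves (3) at $x(\tau)$, and that some damped Newton point along $p$ satisfies (5). Let $\bar z_c$ be the blocks of $\bar x=x(\tau)+(1-\epsilon\tau/4)p$. Then $\operatorname{val}(B)>0$ if and only if*

$$\|B^T\bar z_c\|^2\ge(\mathbf 1^T\bar z_c)^2,\qquad c=1,\dots,L. \tag{12}$$

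*Proof.* By (5), $\|x_+\|\le4\chi r^{1+\sigma}\le\epsilon r\tau/8$. Theorem 2(a) gives $\alpha\ge1-\epsilon\tau/4$. Thus $\bar x$ is a convex combination of $x(\tau)$ and $x_+$, with weight at most $\epsilon\tau/4$ on $x(\tau)$. It is therefore a damped Newton point, and $\|\bar x\|\le\epsilon r\tau$.

If $\operatorname{val}(B)\ge1$, choose a unit vector $v$ with $Bv\ge\mathbf 1$. Then $\|B^T\bar z_c\|\ge\bar z_c^TBv\ge\mathbf 1^T\bar z_c\ge0$ for every $c$.

If $\operatorname{val}(B)\le-1$, let $z$ be a block of $\bar x$ provided by Theorem 2(b), and let $v=B^Tz$. Some index $i$ satisfies $(Bv)_i\le-\|v\|$. Since $0<(Gz)_i=z_i+(Bv)_i$, we obtain $\|B^Tz\|<z_i\le\mathbf 1^Tz$. □

Since $\sigma(L+1)>1$, the condition in Lemma 1 holds for all small $\tau$. The first consequence is a hardness result. As usual, NC refers to computation in polylogarithmic time on polynomially many processors.

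**Theorem 3.** *Fix $\sigma\in(0,1]$. Assume that an algorithm, given a problem (9) with rational data and a rational strictly feasible point, returns rational weights of a rule of order $1+\sigma$. Assume that $\log\chi$ is bounded by a fixed polynomial in the encoding length of the problem. Then feasibility of any rational system of linear inequalities can be decided by one call to the algorithm together with NC computations. In particular, the algorithm is not in NC unless NC = P.*

*Proof.* We use the fact that a solvable rational linear program has an optimal solution of polynomially bounded length [13, Chapter 10]. Let $Pv\ge q$ be a system in $k$ unknowns. There are then powers of two, $R$ and $1/\vartheta$, of polynomial length and depending only on the input length, with two properties. If the system is feasible, it has a solution with $\|v\|_\infty<R$. If it is infeasible, so is $Pv\ge q-\vartheta\mathbf 1$.

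Let $B$ be the matrix of the linear forms

$$Pv-(q-\vartheta\mathbf 1)t,\qquad Rt\pm v_j\quad(1\le j\le k)$$

in $(v;t)$. Then $\operatorname{val}(B)$ is positive in the feasible case and negative in the infeasible case.

Replacing the Euclidean norm in the definition of $\operatorname{val}$ by the maximum norm preserves its sign and changes it by a factor of at most $\sqrt{k+1}$. The resulting number is the largest of the values of $2(k+1)$ linear programs of polynomial length. Hence multiplying $B$ by a power of two of polynomial length ensures $|\operatorname{val}(B)|\ge1$.

Take $L=\lfloor1/\sigma\rfloor$ and $d=L(N+1)-1$. Choose $\epsilon$ and $\tau$ of polynomial length that satisfy the conditions of Lemma 1 and $2r\le1/\chi$. Call the algorithm at $x(\tau)$, solve (3), and test (12). Nonsingular linear systems can be solved in NC [5], and the other operations are elementary. The last assertion follows because linear feasibility is P-complete [6]. □

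For an unconditional bound, we use a family of systems whose feasibility alternates exponentially often with one parameter. The idea of deriving algebraic lower bounds from parametric families is due to Mulmuley [12]. Our family combines the folding inequalities of Ben-Tal and Nemirovski [1] with the sawtooth expansion of the square used by Yarotsky [16].

**Lemma 2.** *Let $\ell\ge1$ and $u_i=i\,2^{-\ell-1}$ for $0\le i\le2^{\ell+1}$. There is a matrix $B(u)$ with $2\ell+3$ rows, whose entries are polynomials of degree at most two, such that*

*(a) $(-1)^i\operatorname{val}(B(u_i))\ge1$ for every $i$;*

*(b) $B(u)B(u)^T\mathbf 1$ does not depend on $u$.*

*Proof.* Put $v_0=u$ and consider the following $2\ell+2$ linear inequalities in $v_1,\dots,v_\ell$:

$$v_j\ge\pm(v_{j-1}-2^{-j})\quad(1\le j\le\ell),\qquad v_\ell\le2^{-\ell}, \tag{13}$$

$$2^{-\ell}v_\ell+\sum_{j=1}^\ell(2^{1-j}v_{j-1}-4^{-j})-u^2\le0. \tag{14}$$

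The left side of (14) equals

$$v_\ell(2^{-\ell}-v_\ell)+\sum_{j=1}^\ell\big(v_j^2-(v_{j-1}-2^{-j})^2\big),$$

and each term is nonnegative under (13). The system is thus feasible exactly when the recursion $v_j=|v_{j-1}-2^{-j}|$ ends with $v_\ell\in\{0,2^{-\ell}\}$. For $u\in[0,1]$, the recursion gives $0\le v_j\le2^{-j}$ and $v_\ell\equiv\pm u$ modulo $2^{-\ell}$. Hence the system is feasible at $u_i$ exactly when $i$ is even.

Relax each inequality by a number $\vartheta>0$. By Farkas' lemma, the finitely many infeasible systems stay infeasible if $\vartheta$ is small. Write each inequality as an affine function being nonnegative, and multiply its constant term by a new variable $t$. Append the form $t$, and let $B(u)$ be the matrix of these forms.

For even $i$, all forms can be made positive. For odd $i$, nonnegativity of all forms forces $t=0$, and then $0\le v_1\le\dots\le v_\ell\le0$. Thus $\operatorname{val}(B(u_i))$ has sign $(-1)^i$.

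Only the column of $t$ depends on $u$. The entries in the column of $v_\ell$ sum to $1-2^{-\ell}\ne0$. Subtract a multiple of this column from the column of $t$, so that the entries of the latter sum to zero. The multiplier is a polynomial in $u$ of degree at most two. This invertible change of variables preserves the sign of $\operatorname{val}$. Now $BB^T\mathbf 1$ involves only the constant columns, which gives (b). Multiplying $B$ by a large constant gives (a). □

**Theorem 4.** *Let $d,T\ge1$ and $K\ge2$. Assume that a rule with $T$ stages of size $K$ has order $1+\sigma$ on every problem (9) in dimension $n=d+1$. The constant $\chi$ may depend arbitrarily on the problem. Then*

$$\sigma d\le20\,\big(T^2\log_2K+\log_2(d+1)\big).$$

*Proof.* We may assume that $\sigma d\ge6$. Put $\ell=\lfloor\sigma d/2\rfloor-2$, $N=2\ell+3$ and $L=\lfloor1/\sigma\rfloor$. Then $\ell\ge1$ and $L(N+1)\le d$. Let $G(u)=I+B(u)B(u)^T$, and let $U$ be the set of points $u_i$ in Lemma 2.

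Since $U$ is finite, one choice of $\epsilon$, $\chi$ and $\tau$ makes Lemma 1 applicable at $x(\tau)$ for all $u\in U$. The outcome of (12) therefore differs at consecutive points of $U$.

By Lemma 2(b), the value and gradient of $f_{G(u)}$ at $x(\tau)$ do not depend on $u$. Hence the same $T$ maps are applied for every $u\in U$. Their input, the Hessian, has polynomial entries of degree at most four in $u$.

We claim that after $j$ stages the real line can be partitioned into at most $13^jK^{j(j+1)/2}$ intervals, single points included, with the following property. On the points of $U$ in any one interval, the output is given by polynomials in $u$ over a common nonvanishing denominator, all of degree at most $4K^j$.

This is true for $j=0$. Given such an interval, substitute its formulas into the tests of stage $j+1$. The signs of the tests are determined by their numerators and by the old denominator. These polynomials have total degree at most $4K^{j+1}+4K^j\le6K^{j+1}$. The roots of those that are not identically zero split the interval into at most $13K^{j+1}$ intervals. On each of them one formula of degree at most $K$ applies. Clearing denominators gives degree at most $4K^{j+1}$, which proves the claim.

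Consider an interval obtained after $T$ stages, and multiply (3) by the common denominator of the weights. The entries of the resulting system have degree at most $4K^T+4\le6K^T$, and its matrix is nonsingular at the points of $U$ in the interval. By Cramer's rule, $\bar x$ is given there by polynomials of degree at most $6nK^T$ over a common denominator.

The tests (12) are homogeneous of degree two in $\bar x$. They are thus decided by the signs of $L<n$ polynomials of degree at most $12nK^T+4\le13nK^T$. The roots of these polynomials split the interval into at most $26n^2K^T$ intervals with constant signs.

Each resulting interval contains at most one point of $U$. Therefore

$$2^{\sigma d/2-2}<|U|\le26\,n^2\,13^T\,K^{T(T+3)/2}.$$

Taking logarithms gives $\sigma d<14+4\log_2n+8T+T(T+3)\log_2K$. Since $n,K\ge2$, the result follows. □

## 5. A scaling that attains the bound

We return to the general problem (1). The weakly active constraints are first identified by the technique of Facchinei, Fischer and Kanzow [7]. With $\lambda=\lambda(x)$ from (2), let

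$$\rho\stackrel{\rm def}{=}\|\nabla f(x)-A^T\lambda\|+\|\min(s,\lambda)\|.$$

In this section $r\stackrel{\rm def}{=}\|x-x_*\|$, and all estimates are uniform over strictly feasible $x$ near $x_*$. The submatrix of $A$ with rows in a set $\mathcal B$ is written $A_{\mathcal B}$. By (AS.1) and Finsler's lemma, there is $\chi_1>0$ such that

$$\nabla^2f(x_*)+\chi_1A_{\mathcal P}^TA_{\mathcal P}\succ0. \tag{15}$$

The next lemma is a standard error bound, and its short proof is included.

**Lemma 3.** *Assume that (AS.1) holds. Then $\lambda-\lambda_*=O(r)$, $\rho=O(r)$ and $r=O(\rho)$. Near $x_*$,*

$$\mathcal J=\{i:\max(s_i,|\lambda_i|)\le\sqrt\rho\}. \tag{16}$$

*Proof.* By linear independence, $AA^T+D$ is nonsingular at $x_*$. Thus $\lambda(x)$ is continuously differentiable near $x_*$, and $\lambda(x_*)=\lambda_*$. This gives the first two estimates. With $v=x-x_*$, Taylor expansion gives

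$$v^T\nabla^2f(x_*)v=\sum_i(\lambda-\lambda_*)_i\,a_i^Tv+O(\rho r)+o(r^2).$$

In each term of the sum, one factor equals $\min(s_i,\lambda_i)$ and the other is $O(r)$. Also $\|A_{\mathcal P}v\|\le\rho$. By (15), $r^2=O(\rho r)+o(r^2)$, so $r=O(\rho)$. Finally, $\max(s_i,|\lambda_i|)$ is $O(r)$ for $i\in\mathcal J$ and is bounded away from zero otherwise. This gives (16). □

The rule in Fig. 1 divides $\mathcal J$ into $L$ bands according to the size of the slacks. Only the least populated band is treated by inequalities. Grouping variables by magnitude is familiar from the layered steps of Vavasis and Ye [14]. For $L=1$, the rule expresses an SQP step on $\mathcal J$ through weights, and fast convergence of SQP without strict complementarity is classical [2].

> **Banded scaling.** Let $L\ge1$ and a strictly feasible $x$ with $\rho<1$ be given.
>
> **Step 1** Determine $\mathcal J$ from (16). Put $t_0=\infty$, $t_L=0$, and $t_j=\rho^{1+j/L}$ for $0<j<L$.
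>
> **Step 2** Choose $j\in\{1,\dots,L\}$ for which $\mathcal B=\{i\in\mathcal J:t_j<s_i\le t_{j-1}\}$ has the fewest elements. Put $\mathcal S=\{i\in\mathcal J:s_i\le t_j\}$.
>
> **Step 3** Set $w_i=|\lambda_i|/s_i$ for $i\notin\mathcal J$, $w_i=1/s_i$ for $i\in\mathcal S$, and $w_i=0$ otherwise. With these weights, let $M=\nabla^2f(x)+A^TWA$.
>
> **Step 4** Let $p$ and $\mu$ be the solution and multiplier of
> $$\min_p\ \nabla f(x)^Tp+\tfrac12p^TMp\quad\text{subject to}\quad s_{\mathcal B}+A_{\mathcal B}p\ge0.$$
> Reset $w_i=\mu_i/s_i$ for $i\in\mathcal B$. Return $w$ and $\nu=0$.

**Fig. 1.** A scaling rule that uses at most $d/L$ inequalities

**Theorem 5.** *Assume that (AS.1) holds. Near $x_*$, the rule in Fig. 1 is well defined and has one stage of size $n(d+1)2^{d/L}$, and $p$ is the unique solution of (3). Let $x_+=x+\theta\min\{1,\beta\}p$, where $0<\theta<1$ and $1-\theta=O(r)$. Then $x_+$ is strictly feasible, and*

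*(a) if (AS.2) holds, $\|x_+-x_*\|=O(r^{1+1/L})$;*

*(b) if $L=1$, $\|x_+-x_*\|=o(r)$ without (AS.2).*

*Proof.* The weights on $\mathcal P$ tend to infinity as $x\to x_*$. By (15), $M$ is positive definite and $M^{-1}$ is bounded. Hence Step 4 has a unique solution, with a unique multiplier $\mu\ge0$. Complementarity gives $\mu_i=-(\mu_i/s_i)a_i^Tp$ for $i\in\mathcal B$. Thus $Mp+\nabla f(x)=A_{\mathcal B}^T\mu$ is equation (3) for the final weights, and the matrix in (3) is positive definite.

To bound the size, note that only Step 4 makes the weights depend on the Hessian, and that $|\mathcal B|\le d/L$. For each subset of $\mathcal B$, solve the optimality equations with that subset active. Cramer's rule gives polynomials of degree at most $n$ in the Hessian entries. The signs of the determinant and of $|\mathcal B|$ numerators decide whether the result is primal and dual feasible. The degrees of all these tests sum to at most $n(d+1)2^{d/L}$.

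Next we estimate $y=x+p-x_*$. Put

$$\eta=\rho^{1+j/L}+\|\nabla f(x_*)-\nabla f(x)+\nabla^2f(x)(x-x_*)\|.$$

By Lemma 3, $r^2=O(\eta)$ and $\eta=o(r)$. Under (AS.2), $\eta=O(\rho^{1+j/L})$. The weights of inactive constraints are $O(r)$. Therefore

$$My=\sum_{i\in\mathcal P}(\lambda-\lambda_*)_i\,a_i+\sum_{i\in\mathcal S}a_i+A_{\mathcal B}^T\mu+O(\eta).$$

By linear independence, there is a vector $u=O(\eta)$ with

$$a_i^Tu=\frac{s_i(\lambda-\lambda_*)_i}{\lambda_i}\ \ (i\in\mathcal P),\qquad a_i^Tu=s_i\ \ (i\in\mathcal S),\qquad a_i^Tu=0\ \ (i\in\mathcal J\setminus\mathcal S).$$

The two sums above equal $Mu+O(\eta)$. Hence

$$y=M^{-1}A_{\mathcal B}^T\mu+O(\eta). \tag{17}$$

Complementarity states that $\mu^TA_{\mathcal B}y=0$, so $\mu^TA_{\mathcal B}M^{-1}A_{\mathcal B}^T\mu=O(\eta\|\mu\|)$. Choose $z=O(\|\mu\|)$ with $A_{\mathcal B}z=\mu$ and $a_i^Tz=0$ for all other active $i$. Then $z^TMz=O(\|\mu\|^2)$. The Cauchy–Schwarz inequality gives

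$$\|\mu\|^4\le(z^TMz)\,(\mu^TA_{\mathcal B}M^{-1}A_{\mathcal B}^T\mu)=O(\eta\|\mu\|^3).$$

Thus $\mu=O(\eta)$, and $y=O(\eta)$ by (17). In particular, $p=O(r)$.

It remains to bound the stepsize. With the final weights, let $\hat\lambda=-WAp$. Then

$$A^T\hat\lambda=\nabla f(x)+\nabla^2f(x)p=A^T\lambda_*+O(\eta).$$

The inactive components of $\hat\lambda$ are $O(r^2)$. Linear independence therefore gives $\hat\lambda=\lambda_*+O(\eta)$.

Inactive constraints and those in $\mathcal B$ allow the unit step. For the others,

$$-\frac{a_i^Tp}{s_i}=\begin{cases}\hat\lambda_i/\lambda_i=1+O(r),&i\in\mathcal P,\\ \hat\lambda_i=O(\eta),&i\in\mathcal S,\\ 1-a_i^Ty/s_i=1+O(\eta/t_{j-1}),&i\in\mathcal J,\ s_i>t_{j-1}.\end{cases}$$

The last case does not occur if $L=1$. When it occurs under (AS.2), $\eta/t_{j-1}=O(r^{1/L})$. In both (a) and (b), the stepsize $\alpha=\theta\min\{1,\beta\}$ thus satisfies $1-\alpha=O(r^{1/L})$. The estimates follow from $x_+-x_*=(1-\alpha)(x-x_*)+\alpha y$. Strict feasibility follows from $\theta<1$. □

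Theorems 4 and 5 together determine the best order available at polynomial size.

**Corollary 1.** *Fix $T\ge1$ and $a\ge3$. Consider all problems $\min\{f(\xi,s):s\ge0\}$ with $\xi\in\Re$ and $s\in\Re^d$ that satisfy (AS.1) and (AS.2). Let $\sigma_d$ be the supremum of those $\sigma\le1$ for which a rule with $T$ stages of size $(d+1)^a$ has order $1+\sigma$ on all these problems. Then $\sigma_d=\Theta(\log d/d)$ as $d\to\infty$.*

*Proof.* Theorem 4 gives the upper bound. For the lower bound, apply Theorem 5 with $L=\lceil d/\log_2(d+1)\rceil$. The resulting size is at most $(d+1)^3$. □

## 6. Conclusion

We have examined how far the local results of [4] extend beyond strict complementarity when the scaling remains nonnegative and diagonal and the step remains damped. For $C^2$ objectives, a deterministic method needs the current Hessian in its scaling to guarantee Q-superlinear convergence. For smooth objectives, a one-step estimate of order $1+\sigma$ can require the scaling to solve a system of about $\sigma d$ linear inequalities, and a quadratic subproblem with $O(\sigma d)$ inequalities is sufficient. A quadratic estimate is therefore attainable, but only by doing the kind of work that affine scaling was designed to avoid. For bounds, the projection in [8,9] avoids this work at negligible cost.

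The lower bounds do not cover projected or reflected steps, and Theorems 2–4 do not restrict asymptotic rates along individual sequences. Theorem 5 is local, and its combination with the global decrease conditions of [4] has not been analyzed. We also do not know whether the bound $T=\Omega(\sqrt{d/\log d})$ for a quadratic estimate with stages of polynomial size is sharp.
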